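# AVERAGE COST EQUILIBRIA IN RECURRENT SEMI-MARKOV GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semi-Markov games with any finite number of players, a Borel state space, fixed finite action sets, observed actions and bounded cost rates are studied, under the usual condition that transitions are not too frequent. An exact subgame perfect Nash equilibrium for the long-run expected average cost is shown to exist whenever the players can reach some state with probability one in spite of a deviation by any one of them. It is also enough that the transition laws have densities and be Harris recurrent, with a common irreducibility measure, under all stationary profiles. No continuity and no moment of the return time are assumed, so that null recurrence is allowed. The same results hold for Ross's ratio criterion when the mean transition times are bounded. The equilibrium strategies depend on the history. A two-person example with denumerably many states shows that without recurrence even correlated $\varepsilon$-equilibria may fail to exist.

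## 1. INTRODUCTION

A system with state space $\mathcal X$, a Borel subset of a complete separable metric space, is controlled by $N\ge2$ players. Player $i$ has a finite set $A^i$ of at least two actions, the same in every state. Let $A=A^1\times\dots\times A^N$. At each decision epoch the players choose actions simultaneously. If the state is $x$ and they choose $a\in A$, then

(i) the next state $y$ is drawn from a Borel kernel $P(\cdot\mid x,a)$;

(ii) the transition takes a finite time $\tau$, drawn from a Borel kernel $F(\cdot\mid x,a,y)$;

(iii) during the first $s\le\tau$ time units of the transition player $i$ pays $C^i(s\mid x,a)$, where $C^i$ is a Borel function.

All states, actions and times are observed. A strategy is a Borel rule assigning a mixed action to each history, and a profile consists of one strategy for each player. A strategy is stationary if it looks only at the current state. This is the model of Ross [14] with several controllers. We assume throughout his Condition 1 and a bound on the cost rates.

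**Condition 1:** For some $\delta>0$, $\;P\{\tau>\delta\mid x,a\}\ge\delta$ for all $x,a$.

**Condition 2:** For some $\Lambda<\infty$ and all $i,x,a,s,s'$, we have $C^i(0\mid x,a)=0$ and $|C^i(s\mid x,a)-C^i(s'\mid x,a)|\le\Lambda|s-s'|$.

Ross considered two criteria. For player $i$ and a profile $\pi$ they are

$$\phi^1_i(\pi)=\limsup_{t\to\infty}\frac{E_\pi[\text{cost to } i\text{ by time }t]}{t},\qquad 
\phi^2_i(\pi)=\limsup_{n\to\infty}\frac{E_\pi[\text{cost to } i\text{ of the first }n\text{ transitions}]}{E_\pi[\text{length of the first }n\text{ transitions}]}.$$

A profile is an $\varepsilon$-equilibrium if no player can lower his cost by more than $\varepsilon$ by changing his own strategy. It is an equilibrium if this holds with $\varepsilon=0$. The problem is to decide how much recurrence is needed for an equilibrium to exist.

For one controller, Ross evaluates stationary policies when the mean return time is finite, and finds a $\phi^2$-optimal one when the relative discounted values are bounded and equicontinuous. The theory of games has developed along the same lines. Finite irreducible games were treated by Sobel [17]. Denumerable games were treated in [2], [6], [7] and [15], under uniform stability assumptions or bounds on relative values. On Borel spaces, geometric ergodicity gives $\varepsilon$-equilibria [12] and correlated equilibria [13], and it gives Nash equilibria when the transitions have an additive structure [13]. These papers obtain stationary strategies, and several allow unbounded costs or compact action sets, which we do not. For two players and finitely many states, with unit transition times, no recurrence is needed for $\varepsilon$-equilibria [18]. We know of no general existence theorem for $\phi^1$ or $\phi^2$ that covers null recurrent games.

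There is also a theory for payoffs that are expectations of a function of the sample path. In particular, repeated games with tail-measurable payoffs have $\varepsilon$-equilibria [3]. This does not apply here, because an upper limit of expectations is not an expectation. A player may gain by mixing two strategies that are expensive at different times, although neither is profitable by itself.

We show that, under Conditions 1 and 2, recurrence suffices. Theorem 1 gives an exact equilibrium for $\phi^1$, valid after every history, provided that no single player can prevent visits to a fixed state, or to sets on which $P(\cdot\mid x,a)$ hardly varies with $x$ (Condition 3). The return times, and even the transition times, may have infinite mean. The theorem also holds for $\phi^2$ if the mean transition times are bounded. Section 2 reduces a bounded stretch of play to a finite game. Section 3 joins such stretches at random points and applies a fixed point argument to all of them at once. Section 4 shows that the recurrence assumption cannot be dropped.

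## 2. RECURRENCE AND EPISODES

We treat the two criteria together. Adding $(\Lambda+1)s$ to $C^i(s\mid x,a)$ adds a constant to each criterion, so we may suppose that all cost rates are at least 1.

For $\phi^1$, the *clock* is real time, $Z^i(t)$ is the cost to $i$ by time $t$, and $Y(t)=t$.

For $\phi^2$, let $\bar\tau(x,a)$ and $\bar C^i(x,a)$ be the mean length and cost of a transition. We assume in this case that $\bar\tau$ is bounded; by Condition 1, $\bar\tau\ge\delta^2$. Each transition now takes one unit on the clock, and during it $Z^i$ and $Y$ grow at the constant rates $\bar C^i/\delta^2$ and $\bar\tau/\delta^2$.

In both cases the criterion is

$$\phi_i=\limsup_{t\to\infty}\frac{EZ^i(t)}{EY(t)},$$

and $W=(Z^1,\dots,Z^N,Y)$ is a Lipschitz path starting from 0 such that, for a constant $M$,

$$1\le \frac{dY}{dt}\le\frac{dZ^i}{dt}\le M\quad\text{a.e.},\qquad i=1,\dots,N. \tag{1}$$

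From now on time means clock time. By Condition 1, for each $T$ the probability that $n$ transitions take less than $T$ tends to 0 as $n\to\infty$, uniformly in the initial state and the strategies. For probability measures we write $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$.

**Definition:** A Borel set $V$ is *attainable* if there is a stationary profile $q$ with the following property. If all players but one use $q$, then $V$ is visited with probability one from every initial state, whatever the remaining player does.

**Condition 3:** For every $\eta>0$ there is an attainable set $V$ such that

$$\|P(\cdot\mid x,a)-P(\cdot\mid x',a)\|\le\eta\qquad\text{for all }x,x'\in V,\ a\in A. \tag{2}$$

A set with one element satisfies (2), so a single attainable state is enough.

**Lemma 1:** Consider a decision process on $\mathcal X$ with one controller and finitely many actions. Suppose that every nonrandomized stationary policy visits $V$ with probability one from every state. Then there are Borel functions $u_m\downarrow0$ such that, under any policy starting from $x$, the probability that the first $m+1$ states all lie outside $V$ is at most $u_m(x)$.

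**Proof:** Put $u_0=1_{V^c}$ and $u_{m+1}(x)=1_{V^c}(x)\max_a\int u_m(y)P(dy\mid x,a)$. By induction these functions decrease and give the stated bound. Since there are finitely many actions, their limit satisfies $u=1_{V^c}\max_a\int u\,dP$. Under the stationary policy that takes the first maximizing action, with successive states $X_0=x,X_1,\dots$,

$$u(x)=E[u(X_m);\,X_0,\dots,X_m\notin V]\le P\{X_0,\dots,X_m\notin V\}\to0 .$$

Q.E.D.

**Lemma 2:** Let $V$ be attainable by means of $q$, let $T<\infty$, and let $n_0$ be a nonnegative integer. Starting from $y$, let the players act arbitrarily until the first decision epoch at or after time $T$, and for $n_0$ further transitions. Let all but at most one of them then use $q$ until the state is in $V$, and let one more arbitrary transition follow. Call the total duration $D$. There is a Borel function $h$ with values in $[0,1]$, not depending on the strategies, such that

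$$P\{D>d\}\le h(y,d),\qquad h(y,d)\downarrow0\ \text{ as }d\to\infty .$$

**Proof:** Apply Lemma 1 to the process that player $i$ controls when the others use $q$, and let $u_m$ be the largest of the $N$ resulting bounds. Let $P^\circ_y$ and $E_y^\circ$ refer to play in which all actions are uniformly random. Under any strategies, the law of the first $n$ transitions is at most $|A|^n$ times their law under $P^\circ_y$.

The probability that more than $n$ transitions precede the use of $q$ is bounded by constants $\theta_n\to0$. Hence, for all $n$ and $m$,

$$P\{D>d\}\le\theta_n+|A|^n\sum_{r=0}^nE^\circ_y\,u_m(X_r)+|A|^{n+m+1}P^\circ_y\{n+m+1\text{ transitions take more than }d\}.$$

Let $h(y,d)$ be the smaller of 1 and the infimum of the right side over $n$ and $m$. Choosing $n$, then $m$, and then $d$ large shows that $h(y,d)\downarrow0$.

Q.E.D.

An *episode of length $T$ from $V$* begins at a decision epoch at which the state is in $V$. It consists of an opening transition, whose time and cost are disregarded, followed by $T$ units of time. If the opening transition ends at time $S$, the *outcome* of the episode is the path

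$$W^*(t)=W(S+t)-W(S),\qquad 0\le t\le T.$$

The next lemma replaces an episode by a finite game. Aggregation of this kind is familiar; see Whitt [19].

**Lemma 3:** Let $V$ be nonempty and satisfy (2), and let $T\ge1$. There is a finite game $G$ whose outcomes are paths satisfying (1), together with a way of playing each mixed strategy of $G$ in an episode of length $T$ from $V$, such that the following holds.

Let $w(t,s)$ be the expected outcome of $G$ under a mixed profile $s$. Suppose that in the episode all players other than $i$ play $s^{-i}$, while $i$ uses an arbitrary strategy. Let $B$ be an event of positive probability that is determined before the episode begins. Then there is a mixed strategy $r$ of $i$ in $G$ such that, in each coordinate,

$$\big|E[W^*(t)\mid B]-w(t,(r,s^{-i}))\big|\le4M\eta t,\qquad1\le t\le T. \tag{3}$$

If $i$ plays $s^i$, we may take $r=s^i$.

**Proof:** Choose $n$ so that $n$ transitions take at least $T$ with probability at least $1-\eta$, whatever the state and strategies. For $0\le j\le n$, let $\omega_j$ be the record consisting of the state reached by the opening transition and the actions, times and states of the next $j$ transitions.

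Let $\tilde W$ agree with $W^*$ until the end of these $n$ transitions and, if time $T$ has not yet come, continue with slope 1 in every coordinate. It is a Borel function of $\omega_n$. The paths on $[0,T]$ that start from 0 and satisfy (1) form a compact convex set in the uniform norm. Let the *label* $c_n(\omega_n)$ be the first point of a fixed finite $\eta$-net of this set that lies within $\eta$ of $\tilde W$.

Now work backwards. If $c_{j+1}$ has finitely many values, then the conditional laws of $c_{j+1}$ given $\omega_j$ and the next action $a$ form a stochastic matrix with rows indexed by $A$. Let $c_j(\omega_j)$ be a stochastic matrix, chosen in a Borel manner from a fixed finite set, whose rows are within $\eta/n$ of these laws.

The game $G$ is played as follows. Fix $x_V\in V$. The players choose an action $a$, and chance draws a label with the law of $c_0$ under $P(\cdot\mid x_V,a)$. Thereafter, if the current label is $c_j$ and the players choose $a$, chance draws $c_{j+1}$ from row $a$ of $c_j$. All labels and actions are observed, and the outcome is $c_n$. This finite game has perfect recall, so mixed and behavior strategies are interchangeable by Kuhn's theorem. In an episode, a mixed strategy is played by applying an equivalent behavior strategy to the labels of the true records. A fixed action is used if the $n$ transitions are exhausted.

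Play after time $T$ does not affect $W^*$, so for the proof we may suppose that the players other than $i$ carry on through all $n$ transitions, and that $i$ does so too if he is playing $s^i$. Condition on $B$. Define $r$ by letting $i$ use, after each sequence of labels and actions, the conditional law of his true action given that sequence. Given the entire true history, the other players randomize independently of $i$, with probabilities depending only on the sequence. So, given the sequence, the joint action has exactly the law prescribed by $(r,s^{-i})$.

Given the sequence and the joint action, the law of the next label is within $\eta/n$ of its law in $G$. For the opening transition it is within $\eta$, by (2). The law of $c_n$ is therefore within $2\eta$ of its law in $G$ under $(r,s^{-i})$. All coordinates of our paths at time $t$ lie in $[0,Mt]$, and $P\{\tilde W\neq W^*\}\le\eta$. The left side of (3) is thus at most $M\eta t+\eta+2M\eta t\le4M\eta t$.

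Q.E.D.

## 3. EQUILIBRIUM RESULTS

We assume Conditions 1–3. The players will run a sequence of episodes, each much longer than everything before it. Early in an episode the average cost is not under control, and an upper limit would detect this. We therefore make the lengths of the episodes random, so that any given time is unlikely to fall in such a period.

**Cut points.** Let $n_j=\lfloor\log_2(2j+1)\rfloor$. Let $\kappa_1,\kappa_2,\dots$ be independent, with $\kappa_j$ uniform on $\{j^2,\dots,j^2+2^{n_j}-1\}$. Thus $j^2\le\kappa_j<(j+1)^2$, and no value has probability above $1/j$.

A *block* is a possible value $b=(l,m)$ of some pair $(\kappa_j,\kappa_{j+1})$; necessarily $j=\lfloor\sqrt l\rfloor$. Let $p_b$ be its probability. We say that $b$ *covers* $k$, and write $b\ni k$, if $l<k<m$. An integer $k\ge4$ is either a cut point or is covered by exactly one of the blocks that occur. Hence

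$$m-l\le7\sqrt l,\qquad\sum_{b\ni k}p_b\le1,\qquad\lim_{k\to\infty}\sum_{b\ni k}p_b=1. \tag{4}$$

The players can draw the cut points themselves, by the jointly controlled lottery of Aumann, Maschler and Stearns (see [4]). Split each of $A^1$ and $A^2$ into two nonempty classes, marked 0 and 1. Players 1 and 2 each choose a class with probability $1/2$, and the marks are added modulo 2. If at most one player deviates, the result is a fair bit independent of the past. So $\kappa_j$ can be drawn in $n_j$ transitions.

**Time scales.** For each $k$, let $V_k$ be the set given by Condition 3 for $\eta=2^{-k}$. Let $q_k$ be a profile that attains it, and fix $x_k\in V_k$. Put $t_1=1$. Given $t_k$, let $h_k$ be the function of Lemma 2 for $V=V_k$, $T=t_k$ and $n_0=n_{\lfloor\sqrt k\rfloor+1}$. Choose $d_k\ge t_k$ so that

$$\int h_k(y,d_k)\,P(dy\mid x_l,a)\le2^{-k}\qquad\text{for all }l\le k,\ a\in A, \tag{5}$$

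and put

$$t_{k+1}=(k+1)(d_1+\dots+d_k),\qquad J_k=[t_k,t_{k+1}].$$

**Plans.** For a block $b=(l,m)$, let $G_b$ be the game of Lemma 3 for $V=V_l$, $\eta=2^{-l}$ and $T=t_m$. Write $w_b=(z^1_b,\dots,z_b^N,y_b)$ for its expected outcome. A *plan* for player $i$ is a family $s^i=(s^i_b)$ consisting of one mixed strategy in each $G_b$. The set $\mathcal S$ of profiles of plans is a countable product of simplices, and we give it the product topology.

Each $s\in\mathcal S$ determines a profile $\pi_s$ in the original game. The players first draw $\kappa_1$. Then, in round $j=1,2,\dots$, they

(a) draw $\kappa_{j+1}$, thereby fixing the block $b=(l,m)=(\kappa_j,\kappa_{j+1})$;

(b) use $q_l$ until the state is in $V_l$;

(c) play $s_b$ in an episode of length $t_m$ from $V_l$.

The next round begins at the first decision epoch at or after the end of the episode. Any action not specified here is a fixed one. These rules define $\pi_s$ after every history, including histories that contain deviations.

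For $t\in J_k$ put

$$(\bar z^1_k,\dots,\bar z^N_k,\bar y_k)(t,s)=\sum_{b\ni k}p_b\frac{w_b(t,s_b)}t+\Big(1-\sum_{b\ni k}p_b\Big)(1,\dots,1), \tag{6}$$

and let

$$\rho^i_k(t,s)=\frac{\bar z_k^i(t,s)}{\bar y_k(t,s)},\qquad R^i_k(s)=\max_{t\in J_k}\rho^i_k(t,s),\qquad\Phi^i(s)=\limsup_{k\to\infty}R^i_k(s).$$

By (1), $\bar y_k$ and $\rho^i_k$ lie in $[1,M]$. The sums in (6) are finite, so $\rho_k^i$ and $R_k^i$ are continuous. The function $\Phi^i$ need not be continuous.

**Lemma 4:** Fix $s\in\mathcal S$, a finite history and a player $i$. Suppose that after this history the other players follow $\pi_s$ and $i$ uses any strategy. Then his average cost, conditional on the history, equals $\Phi^i(r,s^{-i})$ for some plan $r$. If he too follows $\pi_s$, it equals $\Phi^i(s)$.

**Proof:** All probabilities are conditional on the given history. We measure time and cost from the beginning of the game; by (1) this does not affect the criterion. By Condition 1 and attainability, every round is completed with probability one. All but finitely many cut points are drawn entirely after the given history, so all but finitely many blocks $b$ occur with probability exactly $p_b$.

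Let $S_j$ be the time at which the opening transition of the $j$th episode ends. Condition on the history up to the beginning of that episode, and let $(l,m)$ be its block. The interval from $S_j$ to $S_{j+1}$ is of the kind described in Lemma 2, with the parameters used to define $h_m$. By (2) and (5),

$$P\{S_{j+1}-S_j>d_m\}\le2^{-m}+2^{-l}\le2^{1-j}.$$

The cut points are distinct. So the Borel–Cantelli lemma gives an almost surely finite random variable $\Theta$ such that $S_j\le\Theta+d_1+\dots+d_{\kappa_j}$ for all $j$. In particular, if the $j$th block covers $k$, then

$$S_j\le\Theta+t_k/k .$$

In that case every $t\in J_k$ satisfies $t\le t_m$, and by (1) the outcome $W_j^*$ of the episode satisfies, in each coordinate,

$$\frac{|W(t)-W_j^*(t)|}{t}\le\frac{M\min(S_j,t)}t\le M\min\Big(\frac\Theta{t_k}+\frac1k,\,1\Big).$$

The expectation of the right side tends to 0 as $k\to\infty$. So does the probability that $k$ is not covered, by (4). Hence, uniformly in $t\in J_k$,

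$$\frac{EW(t)}t=\sum_{b\ni k}p_b\,\frac{E[W^*_{j}(t)\mid b\text{ occurs}]}t+o(1),$$

where $j$ is the round to which $b$ belongs.

The event that $b$ occurs is determined before its episode begins. For all but finitely many $b$, Lemma 3 therefore gives a mixed strategy $r_b$ such that the last quotient is within $4M2^{-l}$ of $w_b(t,(r_b,s_b^{-i}))/t$ for all $t\in[1,t_m]$. For the remaining blocks put $r_b=s^i_b$. If $b\ni k$, then $l\ge k/8$ by (4). So $EW(t)/t$ differs from (6), evaluated at $(r,s^{-i})$, by $o(1)$, uniformly on $J_k$.

The denominators are at least 1, so we may take ratios and upper limits. This proves the first assertion. If $i$ follows $\pi_s$, Lemma 3 allows $r=s^i$.

Q.E.D.

It remains to find an equilibrium for the discontinuous costs $\Phi^i$. As in Ross's optimality equation, we replace a ratio by "cost minus rate times duration." We then give very large weight to the scales on which the ratio is near its peak.

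**Lemma 5:** There is an $s\in\mathcal S$ such that $\Phi^i(r,s^{-i})\ge\Phi^i(s)$ for every player $i$ and every plan $r$.

**Proof:** For $s\in\mathcal S$ let

$$\lambda_k^i(s)=\exp\{R^i_k(s)\log^2k\},$$

and let $\nu^i_k(dt\mid s)$ be the probability measure on $J_k$ with density proportional to

$$\big(\rho^i_k(t,s)-R^i_k(s)+1/k\big)^+ .$$

This function is continuous and has a positive integral, so the density is jointly continuous in $(t,s)$. For a mixed strategy $\sigma$ of $i$ in $G_b$, and $k$ covered by $b$, put

$$\Psi^i_{b,k}(\sigma,s)=\int\frac{z^i_b(t,(\sigma,s_b^{-i}))-\rho^i_k(t,s)\,y_b(t,(\sigma,s_b^{-i}))}{t}\;\nu^i_k(dt\mid s).$$

The finite sum $\sum_{k:\,b\ni k}\lambda^i_k(s)\Psi^i_{b,k}(\sigma,s)$ is jointly continuous in $(\sigma,s)$ and affine in $\sigma$. Map $s$ to the product, over all $i$ and $b$, of the sets of minimizers $\sigma$ of these sums. This correspondence has nonempty convex values and a closed graph, and $\mathcal S$ is a compact convex subset of a locally convex space. By the Fan–Glicksberg theorem [10] it has a fixed point $s$. We show that $s$ has the required property.

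Fix $i$, and drop it from the notation where possible. Let $g=\Phi(s)$, and suppose that $s'=(r,s^{-i})$ has $\Phi(s')=g-5\gamma$ with $\gamma>0$. Since $\Phi\ge1$, we have $g-2\gamma>0$. Write $\lambda_k=\lambda_k(s)$ and

$$\Delta_{b,k}=\Psi_{b,k}(r_b,s)-\Psi_{b,k}(s^i_b,s),\qquad\Delta_k=\sum_{b\ni k}p_b\Delta_{b,k}.$$

Both quantities are at most $2M^2$ in absolute value. The fixed point property gives

$$\sum_{k:\,b\ni k}\lambda_k\Delta_{b,k}\ge0\qquad\text{for every }b. \tag{7}$$

The last term of (6) is the same for $s$ and $s'$, and $\bar z_k(t,s)=\rho_k(t,s)\bar y_k(t,s)$. Therefore

$$\Delta_k=\int\bar y_k(t,s')\,\big[\rho_k(t,s')-\rho_k(t,s)\big]\,\nu_k(dt\mid s).$$

Choose $k_0\ge1/\gamma$ so that $R_k(s')\le g-4\gamma$ for $k\ge k_0$. If $k\ge k_0$ and $R_k(s)\ge g-2\gamma$, then $\rho_k(t,s)\ge g-3\gamma$ on the support of $\nu_k$, and so $\Delta_k\le-\gamma$. Thus, for each $k\ge k_0$,

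$$\text{either}\quad\Delta_k\le-\gamma\quad\text{or}\quad\lambda_k\le e^{(g-2\gamma)\log^2k}. \tag{8}$$

Let $H(n)=\sum_{k\le n}\lambda_k$. Multiply (7) by $p_b$ and sum over the blocks $b=(l,m)$ with $l<n$. These include every block that covers some $k\le n$, and by (4) they cover no $k$ beyond $n+7\sqrt n$. Hence

$$0\le\sum_{k\le n}\lambda_k\Delta_k+2M^2\big[H(n+7\sqrt n)-H(n)\big].$$

Using (8) in the first sum, we obtain

$$\gamma H(n)\le(\gamma+2M^2)\Big[H(k_0)+n\,e^{(g-2\gamma)\log^2n}\Big]+2M^2\big[H(n+7\sqrt n)-H(n)\big]. \tag{9}$$

There are arbitrarily large $K$ with $R_K(s)\ge g-\gamma$. For such $K$ and $K\le n\le2K$,

$$H(n)\ge\lambda_K\ge e^{(g-\gamma)\log^2K},\qquad n\,e^{(g-2\gamma)\log^2n}\le e^{(g-2\gamma)\log^2K+O(\log K)}.$$

So, when $K$ is large, the first term on the right of (9) is at most $\gamma H(n)/2$. With $K'=\lceil10\sqrt K\rceil$, which is at least $7\sqrt n$, it follows that

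$$H(n+K')\ge\Big(1+\frac\gamma{4M^2}\Big)H(n),\qquad K\le n\le2K .$$

Applying this $\lfloor K/K'\rfloor$ times gives $H(2K)\ge e^{c\sqrt K}$, where $c>0$ does not depend on $K$. But $R_k\le M$ for every $k$, so $H(2K)\le2K\,e^{M\log^2(2K)}$. For large $K$ these bounds contradict each other.

Q.E.D.

**Theorem 1:** Assume Conditions 1, 2 and 3. For the criterion $\phi^1$ there are a profile $\pi^*$ and constants $g^1,\dots,g^N$ such that, from every initial state and after every finite history,

(i) player $i$ has average cost $g^i$ under $\pi^*$;

(ii) every strategy of player $i$ has average cost at least $g^i$ against the other players' strategies in $\pi^*$.

In particular $\pi^*$ is a subgame perfect equilibrium. If the mean transition times are bounded, the same holds for $\phi^2$, with a possibly different profile and constants.

**Proof:** Take $s$ from Lemma 5, and put $\pi^*=\pi_s$ and $g^i=\Phi^i(s)$. By Lemma 4, conforming costs $g^i$, and any deviation costs $\Phi^i(r,s^{-i})$ for some plan $r$. By Lemma 5 the latter is at least $g^i$.

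Q.E.D.

**Corollary:** Under Conditions 1 and 2, the conclusions of Theorem 1 hold in each of the following cases.

(a) Some fixed state is visited with probability one, from every state, under every nonrandomized stationary profile.

(b) The laws $P(\cdot\mid x,a)$ have densities with respect to one $\sigma$-finite measure, and there is a nonzero measure $\psi$ such that every Borel set with $\psi(V)>0$ is visited with probability one, from every state, under every nonrandomized stationary profile.

**Proof:** Apply Lemma 1 with one controller choosing all of $a$. It shows that a set visited with probability one under all nonrandomized stationary profiles is so visited under all profiles, and hence is attainable. This proves (a).

In case (b) the densities lie in a separable $L^1$ space. So $\mathcal X$ is covered by countably many sets of the form

$$\{x:\max_a\|P(\cdot\mid x,a)-P(\cdot\mid x',a)\|\le\eta/2\}.$$

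These sets are Borel, since the norm is a supremum over a countable algebra, and each satisfies (2). At least one has positive $\psi$-measure and is therefore attainable.

Q.E.D.

**Remarks:**

1. The construction uses no outside correlating device. It does use the fact that two players have observable choices in every state. If a model with state-dependent action sets is put into our form by duplicating actions, then the duplicates serve as public messages.

2. A decision process with one controller becomes a game when we add a player whose actions have no effect. In cases (a) and (b) it follows that a randomized optimal policy exists. Fisher and Ross [8] showed that a stationary optimal policy need not exist even under positive recurrence, so the strategies of Theorem 1 cannot in general be stationary.

3. Bounded lump costs at decision epochs may be added. A lump cost $c(x,a)$ can be replaced by the bounded rate $c(x,a)/E[\min(\tau,\delta)\mid x,a]$, charged during the first $\delta$ time units of the transition. This leaves $\bar C^i$ unchanged and alters the expected cost by time $t$ by a bounded amount.

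4. Condition 3 allows transience under many profiles. For instance, let the post office of [14] be served by $N\ge2$ carriers, any one of whom can empty it by sending a truck. Every state that is a possible batch size is attainable, by having all carriers dispatch at each arrival. So a $\phi^1$-equilibrium exists for arbitrary bounded holding and dispatching costs, and for any law of the time between batches that is not concentrated at zero.

## 4. AN EXAMPLE

We now show that Condition 3 cannot be omitted. The example rests on the nonlinearity of the upper limit of expectations. For nonexistence questions about payoffs defined on sample paths, see [16]; for recent work on limiting average equilibria, see [1].

**Theorem 2:** There is a two-person game with denumerably many states, two actions for each player, bounded costs and all transition times equal to 1, which for some $\varepsilon>0$ has no $\varepsilon$-equilibrium from its initial state under $\phi^1=\phi^2$. This remains true if a correlating device sends the players public or private signals.

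**Proof:** Let $B$ be the closed unit ball of a real, separable, infinite-dimensional Hilbert space. Benyamini and Sternfeld [5] proved that the unit ball of an infinite-dimensional normed space has a Lipschitz map into itself with no approximate fixed points (see also [11]). So there are $f:B\to B$, $L<\infty$ and $d>0$ such that

$$|f(v)-f(w)|\le L|v-w|,\qquad|f(w)-w|\ge d\qquad(v,w\in B).$$

On $B\times B$ define

$$U^1(v,w)=\sup_{z\in B}\big\{|v-f(z)|^2-L^2|w-z|^2\big\}+L^2|w|^2,\qquad U^2(v,w)=|v-w|^2 .$$

The form of $U^1$ is suggested by Fitzpatrick's convex representation of monotone operators [9]. Taking $z=w$ gives the first of the following relations, and the Lipschitz bound then gives the second:

$$U^1(v,w)\ge|v-f(w)|^2+L^2|w|^2,\qquad U^1(f(w),w)=L^2|w|^2. \tag{10}$$

For $|c|\le2$ we have $|c|^2=\sup_{|p|\le2}\{2\langle p,c\rangle-|p|^2\}$. Also $|w|^2-|w-z|^2=2\langle w,z\rangle-|z|^2$. Let $p$ and $z$ range over countable dense sets. It follows that each $U^i$ is the supremum of a countable family of affine functions of $(v,w)$ with uniformly bounded coefficients. In particular $U^i$ is Lipschitz. Choose a sequence $\ell^i_1,\ell^i_2,\dots$ from this family that is constant on each interval $j!\le n<(j+1)!$ and that uses every member on infinitely many such intervals. Then

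$$\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\ell^i_k(v,w)=U^i(v,w)\qquad(v,w\in B). \tag{11}$$

Let $e_1,e_2,\dots$ be dense in $B$. From the initial state 0, which has no cost, the game moves to $(1,1)$ or $(2,1)$ with equal probabilities. In state $(i,n)$ only the action of player $i$ matters. He may continue, which leads to $(i,n+1)$, or stop, which leads to $(i,n,n+1)$. From $(i,k,n)$ the game always moves to $(i,k,n+1)$. The last coordinate of the state is thus the time.

Attach to the state $(1,k,n)$ the point $\xi=(2e_k,0)$, to $(2,k,n)$ the point $\xi=(0,2e_k)$, and to $(i,n)$ the point $\xi=(0,0)$. The cost rate of player $i$ in a state with last coordinate $n$ is $\ell^i_n(\xi)$. These costs are bounded.

Given any profile, with or without signals, put

$$v=\sum_kP\{1\text{ stops at }k\mid(1,1)\text{ is reached}\}\,e_k,\qquad w=\sum_kP\{2\text{ stops at }k\mid(2,1)\text{ is reached}\}\,e_k .$$

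Then $v,w\in B$, and the expectation of $\xi$ at time $n$ converges in norm to $(v,w)$. By (11), the average cost of player $i$ is $U^i(v,w)$.

Player 1 can change $v$ to any $e_k$ by altering his strategy only after $(1,1)$ is reached, and this leaves $w$ unchanged. Player 2 can change $w$ in the same way. In an $\varepsilon$-equilibrium, the density of the $e_k$ and (10) therefore give

$$|v-f(w)|^2\le\varepsilon,\qquad|v-w|^2\le\varepsilon .$$

Hence $d\le|f(w)-w|\le2\sqrt\varepsilon$, which is impossible when $\varepsilon<d^2/4$.

Q.E.D.

**Remark:** Modify the example by sending each state with last coordinate $n$ back to 0 with probability $\eta2^{-n}$. Under any profile the chance of a return is at most $\eta$, so the average costs are within $O(\eta)$ of those of the profile that it induces in the original game. For small $\eta$ and $\varepsilon$ there is still no $\varepsilon$-equilibrium, although state 0 can now be reached from every state under every profile. Thus "probability one" in the definition of an attainable set cannot be weakened to "positive probability."
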